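# A Sharp Sampling Threshold for Stochastic Differential Equations with Bounded Lipschitz Drift and Additive Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya studied fractional stochastic differential equations observed at $n$ points of $[0,T]$, without assuming ergodicity, under the general sampling condition $n/T^2\to\infty$. We determine how far this condition can be relaxed for the scalar equation $dX_t=\beta B(X_t)dt+dW^H_t$, where $H\in(0,1)$ and $B$ is known, bounded, Lipschitz and not identically zero. For efficient estimation of $\beta$ throughout this class, it can be relaxed by one logarithm and no more. If $n\log T/T^2\to\infty$, an estimator based on equidistant data, with $H$ unknown, is equivalent to first order to the maximum likelihood estimator based on the whole path. If $n\log T/T^2\to0$, there is a smooth drift in the class for which, along a sequence of horizons, every estimator based on $n$ deterministic observation times has a strictly slower rate, even with $H$ known. The logarithm comes from a universal bound: the observed information $I_T$ satisfies $\liminf\beta^2I_T/\log T\ge2(1-H)$ whenever $\beta\ne0$. An example shows that the resulting rate $\sqrt{\log T}$ cannot be improved.

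## 1 Introduction

Drift estimation for a stochastic differential equation (SDE) is usually studied under an assumption on the long-time behaviour of the solution, most often ergodicity. When the noise is fractional Brownian motion, the solution is in general not Markov, and such assumptions are harder to verify. It is therefore useful to know what holds without them.

Maitra and Bhattacharya (2020), henceforth MB, take up this question for a multiplicative drift parameter $\beta$ and an unknown Hurst parameter $H$. They let both the horizon $T$ and the number $n$ of observations grow. Their general results assume $n/T^2\to\infty$, together with convergence of certain weighted averages along the observed path. For special coefficients they assume only $n/T\to\infty$. The corresponding rates stated for $\beta$ are $T^{2-H}$ and $T^{1-H}$.

Two questions arise. What rate can be guaranteed if nothing is assumed about the path? And how many observations are needed to do as well as with a continuous record? We answer both for scalar equations with additive noise of known intensity and a time-homogeneous, bounded, Lipschitz drift. The best universal rate is $\sqrt{\log T}$, and the sampling threshold is $T^2/\log T$. Neither depends on $H$. In particular, no condition $n/T^p\to\infty$ with $p<2$ guarantees efficient estimation for all these drifts.

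Section 2 introduces the model and Section 3 discusses earlier work. Section 4 contains the universal information bound and an example attaining its order. Section 5 contains the main result, the lower bound on the number of observations. A matching estimator is given in Section 6, and Section 7 concludes. The proofs are in the supplement, whose sections carry the prefix "S-".

## 2 Overview of the SDE and its likelihood

Let $W=W^H$ be a standard fractional Brownian motion, $H\in(0,1)$. For $\beta\in\mathbb R$ consider
$$dX_t=\beta B(X_t)\,dt+dW_t,\qquad X_0=x_0,\tag{2.1}$$
under the following assumption.

**(A)** The known function $B$ is bounded, Lipschitz and not identically zero.

This is the model of MB with diffusion coefficient one, and it satisfies their hypotheses (H1) and (H2). We write $\mathbb P_\beta$ for the law of $X$.

Let $\|g\|_T$ be the Cameron–Martin norm of $\int_0^\cdot g$ on $[0,T]$, with inner product $\langle\cdot,\cdot\rangle_T$. There are a Brownian motion $V$, generating the same filtration as $W$, and a causal linear operator $\mathcal K$ such that adding $\int_0^\cdot g$ to $W$ amounts to adding $\int_0^\cdot\mathcal Kg$ to $V$. Moreover $\|g\|_T^2=\int_0^T(\mathcal Kg)^2dt$ (Decreusefond and Üstünel, 1999). For adapted $g$ put $M_T(g)=\int_0^T\mathcal Kg\,dV$, and define
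$$I_T=\|B(X)\|_T^2,\qquad M_T=M_T(B(X)).$$
The observed information $I_T$ is nondecreasing in $T$, and finite under every $\mathbb P_\beta$ by Lemma S-1. Girsanov's theorem gives, on $[0,T]$,
$$\log\frac{d\mathbb P_{\beta'}}{d\mathbb P_\beta}=(\beta'-\beta)M_T-\tfrac12(\beta'-\beta)^2I_T.\tag{2.2}$$
Our benchmark is the maximum likelihood estimator (MLE) $\hat\beta_T$ based on the whole path and the true $H$. It satisfies $\hat\beta_T-\beta=M_T/I_T$ when $I_T>0$.

## 3 Discussion of existing results

For $H=1/2$, the condition $n/T^2\to\infty$ is the familiar $n\Delta^2\to0$, where $\Delta=T/n$. Under it, Genon-Catalot and Larédo (2014) prove asymptotic equivalence of the continuous record and the Euler scheme for bounded drifts with bounded derivative, without ergodicity. This is the closest general result we know. For smooth ergodic diffusions much sparser sampling suffices (Kessler, 1997; Gobet, 2002). Null recurrent models under continuous observation are treated by Höpfner and Kutoyants (2003).

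For fractional noise there are results on linear drifts (Kleptsyna and Le Breton, 2002; Belfadli et al., 2011), dissipative drifts (Neuenkirch and Tindel, 2014; Liu et al., 2019), and nonlinear drifts under nondegeneracy conditions (Tudor and Viens, 2007). Alonso-Martin et al. (2026) give a survey. Schmidt-Hieber (2014) compares discrete and continuous observation of a deterministic signal in fractional noise. To our knowledge, neither half of the threshold $T^2/\log T$ has appeared before, even for $H=1/2$. We do not use the theorems of MB, and our estimator differs from theirs.

Several of our tools are borrowed.

- The exponent $1-H$ is the persistence exponent of Molchan (1999); Mönch (2022) obtains it for local times. We reach it by the classical device of counting last visits.
- The averaging estimates follow the conditioning arguments of Lê (2020) and Butkovsky et al. (2021).
- Rapidly oscillating drifts are a known source of difficulty in multiscale estimation (Pavliotis and Stuart, 2007). We compare them by coupling and change of measure, as in Arnaudon et al. (2006).
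- Filling in data by Gaussian bridges is used by Schmidt-Hieber (2014). The estimator of $H$ is a quadratic variation estimator of the type of Istas and Lang (1997).

## 4 Strong consistency of the MLE and the slowest rate

**Theorem 1.** *Assume (A), and let $H\in(0,1)$ and $x_0\in\mathbb R$. If $\beta\neq0$, then $\mathbb P_\beta$-almost surely*
$$\liminf_{T\to\infty}\frac{\beta^2I_T}{\log T}\ge2(1-H).$$
*If $\beta=0$, then $I_T/\log^AT\to\infty$ almost surely for every $A$. In both cases $\hat\beta_T$ is strongly consistent and $\hat\beta_T-\beta=O_P((\log T)^{-1/2})$.*

To keep the information small, the path must avoid the regions where $B$ is far from zero. Fractional Brownian motion does so with probability at most about $T^{H-1}$. A drift that makes this behaviour typical must therefore have relative entropy at least about $(1-H)\log T$.

For the converse, let $B_0$ be smooth and positive, constant on $(-\infty,0]$, and such that
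$$B_0(x)=a\,x^{1-1/H}\qquad(x\ge1).\tag{4.1}$$
The constant $a=a(H)$ is fixed in Lemma S-4.

**Theorem 2.** *Let $H\in(0,1)$, $B=B_0$ and $x_0=0$. Then $I_T=O_P(\log T)$, uniformly in $\beta\in[1,2]$. If $\rho_T\sqrt{\log T}\to0$, all estimators $\tilde\beta_T$ based on the whole path on $[0,T]$ satisfy*
$$\int_1^2\mathbb P_\beta(|\tilde\beta_T-\beta|\le\rho_T)\,d\beta\to0 .$$

## 5 A lower bound on the number of observations

**Theorem 3.** *Let $H\in(0,1)$ and $x_0=0$, and suppose $n(T)\log T/T^2\to0$. There are a $C^\infty$ function $B$ satisfying (A), horizons $T_k\to\infty$ and numbers $\rho_k\to0$ such that*
$$\inf_{\beta\in[1,2]}\mathbb P_\beta(|\hat\beta_{T_k}-\beta|\le\rho_k)\to1,\tag{5.1}$$
*whereas*
$$\sup_{\mathcal D,\ \tilde\beta}\ \int_1^2\mathbb P_\beta(|\tilde\beta-\beta|\le\rho_k)\,d\beta\to0.\tag{5.2}$$
*The supremum is over all deterministic sets $\mathcal D\subset[0,T_k]$ of at most $n(T_k)$ points and all estimators based on $(X_t)_{t\in\mathcal D}$. The estimators may be randomized and may use $H$. The $T_k$ can be taken from any prescribed unbounded set.*

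The drift is $B_0$ plus small ripples $\tau^H\sin(x/\tau^H)$, placed in disjoint regions ever farther from the origin. The term $B_0$ carries the process to these regions while supplying information of order only $\log T$. A ripple supplies information of order at least $T\tau$ to a continuous observer, almost all of which is lost when $\tau\ll T/n$. There is room for $\log T\ll T\tau\ll T^2/n$ exactly when $n\ll T^2/\log T$.

**Remark.** The drift does not depend on $\mathcal D$, so the loss cannot be avoided by choosing a different design. The theorem concerns the rate and does not assert that consistency fails.

## 6 Efficient estimation above the threshold

Suppose $X$ is observed at $t_i=i\Delta$, $0\le i\le n$, where $\Delta=T/n$. Put
$$m=\lceil\log T\rceil,\qquad N=mn,\qquad\delta=T/N .$$
Identify vectors in $\mathbb R^N$ with step functions on the grid of mesh $\delta$. Let $B_\delta$ be the convolution of $B$ with a fixed smooth, compactly supported probability density rescaled to width $\delta$. For $w\in\mathbb R^N$ put
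$$(Sw)_j=\delta\sum_{i<j}w_i,\qquad f(w)_j=B_\delta\big(x_0+(Sw)_j\big),$$
and let $f'(w)$ be the Jacobian matrix.

Suppose first that $H$ is given. Let $\Gamma_N$ be the covariance matrix of $(W_j-W_{j-1})_{j\le N}$, and equip $\mathbb R^N$ with
$$(k,l)=\delta^{2-2H}k^\top\Gamma_N^{-1}l,\qquad |k|^2=(k,k).$$
Let $\mathcal N$ be the space of vectors with mean zero on every cell $(t_i,t_{i+1}]$. Let $Q$ be the orthogonal projection onto $\mathcal N$, and $P=1-Q$.

Define $y_j=(X_{j\delta}-X_{(j-1)\delta})/\delta$. The data determine $Py$, although they do not determine $y$. We impute the remainder by
$$y^*=Py+Qz,\qquad z\sim N(0,\delta^{2H-2}\Gamma_N)\ \text{independent of the data}.$$
Let $\bar g=B(X_{t_i})$ on $(t_i,t_{i+1}]$, and set
$$G(w)=(P\bar g,f(w))-(f'(w)Q\bar g,\,w),\qquad \tilde\beta(H)=\frac{(P\bar g,Py)}{\mathbb E[G(y^*)\mid\text{data}]}.\tag{6.1}$$
The second term of $G$ corrects a bias caused by the memory of the noise. It vanishes when $H=1/2$.

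Finally, let $\hat H\in(0,1)$ solve
$$(4-4^{\hat H})\Delta^{2\hat H}=\frac1{n-1}\sum_{i=1}^{n-1}(X_{t_{i+1}}-2X_{t_i}+X_{t_{i-1}})^2,\tag{6.2}$$
and put $\tilde\beta_{T,n}=\tilde\beta(\hat H)$. If this is undefined, put $\tilde\beta_{T,n}=0$.

**Theorem 4.** *Assume (A), and fix $\beta,x_0\in\mathbb R$ and $H\in(0,1)$. If $T\to\infty$ and $n\log T/T^2\to\infty$, then*
$$\tilde\beta_{T,n}-\beta=(1+o_P(1))(\hat\beta_T-\beta)+o_P(I_T^{-1/2}).$$
*In particular $\tilde\beta_{T,n}-\beta=O_P((\log T)^{-1/2})$. Whenever $\sqrt{I_T}(\hat\beta_T-\beta)$ converges in law, $\sqrt{I_T}(\tilde\beta_{T,n}-\beta)$ has the same limit.*

## 7 Summary, conclusion and future direction

For model (2.1) under (A), no condition on the path is needed for consistency, but no rate faster than $\sqrt{\log T}$ holds throughout the class. Discrete data match the continuous record for every drift when $n\gg T^2/\log T$, even with $H$ unknown. They fail to do so for some drift when $n\ll T^2/\log T$.

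We have not treated the boundary case $n\asymp T^2/\log T$, unbounded drifts, or observation times chosen from the data. We also do not know whether $n/T\to\infty$ always suffices for mere consistency.

---

# Supplementary Material

Constants $c,C$ may depend on $H$, on bounds for $\beta$, and on the fixed functions involved. They never depend on $T\ge2$, the mesh or the design. Moment norms are written $\|\cdot\|_{L^p}$ and vector norms $\|\cdot\|_{\ell^p}$. We take $W$ two-sided when convenient, extend functions on $[0,T]$ by zero, and put $\alpha=H-\frac12$.

## S-1 Standard facts

**(F1) The norm.** The derivatives of the Cameron–Martin paths of two-sided fractional Brownian motion have inner product $\mathcal E(g,k)=c\int\hat g\,\overline{\hat k}\,|\xi|^{2\alpha}d\xi$, and $\|g\|_T^2$ is the least energy of an extension of $g$ to $\mathbb R$. The Hilbert transform is bounded on $L^2(|\xi|^{2\alpha}d\xi)$ because $|\alpha|<1/2$. Hence multiplication by the indicator of an interval is uniformly bounded for $\mathcal E$, and extension by zero has comparable energy. Plancherel's theorem then gives
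$$\|g\|_T^2\asymp\int_0^\infty u^{-2-2H}\int_{\mathbb R}|D_ug(t)|^2\,dt\,du,\qquad D_ug(t)=\int_t^{t+u}(g_{s+u}-g_s)\,ds.\tag{S-1}$$

**(F2) Change of noise.** For adapted $g$, the law of $W+\int_0^\cdot g$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\|g\|_T^2$ with respect to the law of $W$. By stopping and Pinsker's inequality, their total variation distance is at most $\mathbb P(\|g\|_T>\epsilon)+\epsilon$ for every $\epsilon>0$.

**(F3) The MLE.** The variable $M_T$ is a Brownian motion evaluated at time $I_T$. By time inversion, on $\{I_T\ge v\}$ we have $|\hat\beta_T-\beta|\le v^{-1/2}\xi$, where $\xi$ has the law of $\sup_{[0,1]}|V|$.

**(F4) Prediction** (Pipiras and Taqqu, 2001, Theorem 7.1). For every $H\in(0,1)$ and $s>T$,
$$\mathbb E[W_s-W_T\mid W_t,\,0\le t\le T]=\frac{\sin\pi\alpha}{\pi}\int_0^T\!\int_T^s\Big(\frac{x(x-T)}{t(T-t)}\Big)^{\alpha}\frac{dx}{x-t}\,dW_t .$$

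**(F5) Transport** (Talagrand, 1996). If a probability measure on a Euclidean space has relative entropy $\kappa$ with respect to the standard Gaussian measure, the two can be coupled with mean squared distance at most $2\kappa$.

**(F6) Fractional Gaussian noise.** Its spectral density on $[-\pi,\pi]$ satisfies $s_H(\lambda)\asymp|\lambda|^{1-2H}$ and $|\partial_H^js_H|\le Cs_H\log^j(4/|\lambda|)$ for $j=1,2$, locally uniformly in $H$. The Fisher information for $H$, namely $\frac12\operatorname{tr}[(\Gamma_n^{-1}\partial_H\Gamma_n)^2]$, is $O(n)$ (Cohen et al., 2013; Brouste and Fukasawa, 2018).

## S-2 Some technical results

**Lemma S-1.** *If $|g|\le C\epsilon$ with $\epsilon\le1$, and $\|g_t-g_s\|_{L^2}\le C|t-s|^H$ on $[0,T]$, then*
$$\mathbb E\|g\|_T^2\le C(T\epsilon^{1/H}+T^{2-2H}\epsilon^2).$$

**Proof.** For $H=1/2$ we have $\|g\|_T^2=\int g^2$. Otherwise, treating separately those $t$ for which $[t,t+2u]$ contains $0$ or $T$,
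$$\mathbb E\int|D_ug|^2dt\le CTu^2(u^{2H}\wedge\epsilon^2)1_{u\le T}+C\epsilon^2u(u\wedge T)^2 .$$
Insert this in (S-1). ∎

**Lemma S-2.** *Let $dX=b(X)dt+dW$ with $b$ bounded and Lipschitz. Let $s\ge0$, $u>0$ and $d,\tau\in(0,1]$.*

*(a) If $F$ is Lipschitz and $\kappa(r)=d\lfloor r/d\rfloor$, then*
$$\Big\|\int_s^{s+u}\big(F(X_r)-F(X_{\kappa(r)})\big)dr\Big\|_{L^2}^2\le C\big((ud)^{1+H}+(ud)^2\big).$$

*(b) If $F(x)=\tau^H\psi(x)\sin(x/\tau^H)$, where $\psi$ and all its derivatives are bounded, then*
$$\Big\|\int_s^{s+u}F(X_r)\,dr\Big\|_{L^2}^2\le C\tau^{1+2H}u(1+u\tau).$$

*The constants depend on $b$, $F$ and $\psi$ only through the bounds assumed.*

**Proof.** Let $\mathbb E_t$ denote conditioning in the filtration of the Mandelbrot–van Ness representation. Given the past at time $r-\ell$, the variable $W_r$ is Gaussian with variance $c\ell^{2H}$. Also, for $0\le r-r'\le d$, the Gaussian variable $\mathbb E_{r'-\ell}(W_r-W_{r'})$ has standard deviation at most $Cd\ell^{H-1}$.

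Suppose $Z$ is adapted, $\|Z_r\|_{L^2}\le z_0$, and $\|\mathbb E_{r-v}Z_r\|_{L^2}\le\lambda(v)$ for $0<v\le1\wedge r$. Put $Y_r=\int_s^rZ$ and $y=\sup_{s\le r\le s+u}\|Y_r\|_{L^2}$. In $\mathbb EY_t^2=2\int_s^t\mathbb E[Y_rZ_r]dr$, split the integral defining $Y_r$ at $(r-1)\vee s$. This gives $y^2\le2u\{y\lambda(1)+z_0\int_0^{u\wedge1}\lambda\}$, and hence
$$y^2\le C\Big(u^2\lambda(1)^2+uz_0\int_0^{u\wedge1}\lambda\Big).\tag{S-2}$$
It remains to find $\lambda$. Put $A=X-W$ and $A_r^\ell=A_{r-\ell}+\ell\,b(X_{r-\ell})$. This variable is known at time $r-\ell$, and $\|A_r-A_r^\ell\|_{L^4}\le C\ell^{1+H}$ for $\ell\le1\wedge r$.

(a) Here $z_0=Cd^H$, and we claim that $\lambda(v)=Cdv^{H-1}$ is admissible. This is clear for $v\le2d$. Otherwise put $r'=\kappa(r)$, $\ell_0=r'-(r-v)\ge v/2$, and
$$\Psi(x)=F(W_r+x)-F(W_{r'}+x).$$
Then $|Z_r-\Psi(A_{r'})|\le Cd$.

For $\ell\ge d$, the function $\Psi_\ell=\mathbb E_{r'-\ell}\Psi$ is a difference of two Gaussian averages of $F$. Their means and standard deviations differ by $O(d\ell^{H-1})$ in $L^4$, and the standard deviations are of order $\ell^H$. Since $F'$ is bounded,
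$$\big\|\sup|\Psi_\ell|\big\|_{L^4}\le Cd\ell^{H-1},\qquad\big\|\sup|\Psi_\ell'|\big\|_{L^4}\le Cd/\ell .$$
Telescope $\Psi(A_{r'})$ along $A_{r'}^\ell$, for $\ell=2^{-i}\ell_0\ge d$, conditioning $\Psi(A^\ell_{r'})-\Psi(A^{2\ell}_{r'})$ first at time $r'-\ell$. The initial term contributes $Cd\ell_0^{H-1}$, the differences contribute $C\sum_\ell(d/\ell)\ell^{1+H}\le Cd$, and the remainder is $O(d^{1+H})$. This proves the claim, and (S-2) gives (a).

(b) Let $F_\ell$ be $F$ convolved with the Gaussian density of variance $c\ell^{2H}$, where $\ell\le1$. Repeated integration by parts gives
$$|F_\ell|\le C\tau^H(1\wedge\tau/\ell)^2,\qquad|F_\ell'|\le C(1\wedge\tau/\ell)^2 .$$
Telescope $F(W_r+A_r)$ in the same way along all $\ell=2^{-i}v$. Since $\sum_\ell\ell^{1+H}(1\wedge\tau/\ell)^2\le C\tau^{1+H}$, we may take
$$\lambda(v)=C\tau^H\{(1\wedge\tau/v)^2+\tau\},\qquad z_0=C\tau^H.$$
Now apply (S-2). ∎

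Let $\Pi_d^\perp$ be the orthogonal projection, for $\|\cdot\|_T$, onto the derivatives of Cameron–Martin paths that vanish on the grid of mesh $d$. Put $\Pi_d=1-\Pi_d^\perp$.

**Lemma S-3.** *Let $X$ solve (2.1), let $F$ be bounded and Lipschitz, and put $g=F(X)$. Suppose $T/d$ is an integer and $Td\le\log^2T$.*

*(a) $\mathbb E\|g-F(X_{\kappa(\cdot)})\|_T^2\le CTd$.*

*(b) Every Cameron–Martin path $h$ vanishing on the grid satisfies $\sum_{\rm cells}\sup h^2\le Cd^{2H}\|\dot h\|_T^2$.*

*(c) $\mathbb E\|\Pi_d^\perp g\|_T^2\le C(1+Td)$.*

**Proof.** (a) Write $e$ for the difference, and first let $u\le d$. If $[t,t+2u]$ contains no grid point, then $\|D_ue(t)\|_{L^2}\le Cu^{1+H}$. The other $t$ have measure at most $CuT/d$, and for them the bound is $Cud^H$. So this range contributes $CTd$ to (S-1).

By Lemma S-2(a), with $\bar u=u\wedge T$, the remaining range contributes at most
$$C\int_d^\infty u^{-2-2H}(T+u)\{(\bar ud)^{1+H}+(\bar ud)^2\}\,du\le CTd .$$
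For the last inequality, the first term in braces dominates when $u\le1/d$. The range $u>1/d$ contributes at most $CTd\cdot d^{2H}(1+Td)$, and $d^{2H}(1+Td)$ is bounded.

(b) Choose one point in each cell, and subtract from $W$ there its linear interpolation between the ends of the cell. The resulting Gaussian variables are integrals of step functions of mean zero, so their covariances are $O(d^{2H}(1+|i-j|)^{2H-4})$. Their covariance matrix thus has norm $O(d^{2H})$. The same linear functionals applied to $h$ return its values at the chosen points, and (b) follows by duality.

(c) Let $h$ be as in (b), with $\|\dot h\|_T=1$. Then $\int h^2\le Cd^{1+2H}$. Let $g+e$ be the least energy extension of $g$, where $e$ now denotes the part outside $[0,T]$. Then
$$\langle g,\dot h\rangle_T=\mathcal E(g,\dot h)+\mathcal E(e,\dot h).$$
Splitting frequencies at $1/d$ and using the Cauchy–Schwarz inequality,
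$$\mathcal E(g,\dot h)^2\le C\int|\hat g|^2|\xi|^{2\alpha}(1\wedge d|\xi|)^{1+2H}d\xi\le C\int_0^\infty\frac{(1\wedge d/u)^{1+2H}}{u^{2+2H}}\int|D_ug|^2\,dt\,du .$$
The right side does not involve $h$. Since $\mathbb E\int|D_ug|^2dt\le C\{Tu^{2+2H}+u(u\wedge T)^2\}$, its expectation is at most $C(Td+d^{2-2H})$.

If $H=1/2$, then $e=0$. Otherwise (F4) and time reversal give, for $x$ at distance $r>0$ from $[0,T]$,
$$e(x)=\frac{\sin\pi\alpha}\pi\int_0^T\Big(\frac{x(x-T)}{t(T-t)}\Big)^\alpha\frac{g_t\,dt}{|x-t|},\qquad\text{so}\qquad|e(x)|\le C(r/T)^{\alpha\wedge0}.$$
Off the diagonal, $\mathcal E$ has kernel $c|x-t|^{-2H}$. Integrate by parts in $t$, first for smooth $h$ supported in $(0,T)$ and then by density. With $\varrho=t\wedge(T-t)$, this gives
$$|\mathcal E(e,\dot h)|\le C\int_0^T|h(t)|\,\varrho^{-2H}(\varrho/T)^{\alpha\wedge0}\,dt\le Cd^{1-H}(d/T)^{\alpha\wedge0}.$$
Here we used $|h(t)|\le\varrho^H$ in the two end cells and the Cauchy–Schwarz inequality elsewhere. The square of the bound is at most $C(1+Td)$. Taking the supremum over $h$ proves (c). ∎

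Let $\mathcal C$ be the class of smooth functions equal to $B_0$ outside a compact subset of $(1,\infty)$.

**Lemma S-4.** *The constant $a$ in (4.1) can be chosen so that the following holds for every $B\in\mathcal C$. Let $\beta\in[1,2]$ and*
$$X_t=\beta\int_0^tB(X_s)\,ds+W_t+Y_t,\qquad 0\le t\le T,$$
*where $Y_0=0$ and, with probability tending to one, $|Y_t-Y_s|\le1\wedge|t-s|$ for all $s,t\le T$. Then $\|B(X)\|_T^2=O_P(\log T)$. Moreover, with probability tending to one,*
$$\sup_{[0,T]}X\le T,\qquad\inf_{[T/2,T]}X\ge T^{H/4}+1 .$$
*The conclusions are uniform in $\beta$ if the hypothesis on $Y$ is.*

**Proof.** We work on the event where $Y$ satisfies the bound. Fix $R\ge1$ with $B=B_0$ on $[R,\infty)$, and let $\omega(s,t)$ be the oscillation of $W$ on $[s,t]$.

*Step 1: scales of small oscillation.* For an integer $j\ge1$, let $U_j$ be the largest $u\in\{j/2,j/4,\dots\}$ with $\omega(j-u,j)\le Ku^H$. By scaling and time reversal,
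$$\mathbb P(U_j<2^{-i}j)\le\mathbb P\Big(\sum_{l=1}^i2^{lH}\omega(0,2^{-l})>Ki\Big).$$
The sum has mean $Ci$. It is the supremum of a centred Gaussian process with variances at most $Ci$, because
$$2^{(l+l')H}|\mathbb EW_sW_t|\le C2^{-|l-l'|\min(H,1-H)}\qquad(0\le s\le2^{-l},\ 0\le t\le2^{-l'}).$$
By Gaussian concentration, we can choose $K=K(H)$ so that the probability is at most $2^{-10i}$. Consequently
$$\mathbb E(j/U_j)^4\le C,\qquad U_j\ge\sqrt j\ \text{ for all large }j\text{, almost surely}.\tag{S-3}$$
Choose $a$ with $(a/2)^H\ge K+2$.

*Step 2: a deterministic bound.* Suppose $t\in[j-1,j]$, $u=U_j\ge2$, and $X\ge R$ on $[j/2,t]$. The drift is positive there, so $x=X_t+Ku^H+1$ bounds $X$ on $[j-u,t]$. The equation on that interval gives $x\ge(u/2)\,a\,x^{1-1/H}$. Thus $x\ge(au/2)^H$, and
$$X_t\ge U_j^H.\tag{S-4}$$

*Step 3: escape.* Put $\Xi_s=\sup_{r\le s}\{W_r-W_s-B_0(0)(s-r)\}$, a finite stationary process. Considering the last zero of $X$ before $s$ shows that $X_s\ge-1-\Xi_s$.

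Choose $j_0\ge4$ with $j_0^{H/2}>R$, and $K_1$, both so large that the event
$$\Xi_{-1}\le K_1,\qquad\omega(0,j_0)\le K_1,\qquad U_j\ge\sqrt j\ \text{ for all }j\ge j_0$$
has positive probability. Adding a multiple of $1_{[-1,0]}$ to $\dot W$ is a Cameron–Martin shift that leaves this event unchanged. So the probability stays positive if we also require
$$W_0-W_{-1}>R+2K_1+2\sup|B|+3 .$$
By ergodicity of the increments, the combined event occurs almost surely for the noise shifted to some integer time $\sigma\ge1$.

Then $X_\sigma>R+K_1+1$, so $X>R$ up to time $\sigma+j_0$. The shifted form of (S-4) excludes any later first visit to $R$. Using (S-3) and (S-4) once more, there is a finite $\sigma'$, depending only on $W$ and $B$, such that
$$X_t\ge U_{\lceil t\rceil}^H\ge t^{H/2}>R\qquad(\sigma'\le t\le T).$$

*Step 4: the norm.* Fix $s_0$, and let $g$ be $B(X)$ times the indicator that $\sigma'\le s_0$ and that $Y$ satisfies its bound. By (4.1) and (S-3), $\|g_t\|_{L^4}\le C(1+t)^{H-1}$. On this event the increments of $X$ therefore have $L^4$ norm $O(|t-s|^H)$. Since $|B_0'(x)|=Cx^{-1/H}$ for $x\ge1$,
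$$\|g_t-g_s\|_{L^2}\le C(t-s)^H/(1+s)\qquad(0\le s<t\le T).$$
The constants here may depend on $s_0$.

Hence $\|D_ug(t)\|_{L^2}\le Cu^{1+H}/(1+t)$ for $u\le t\le T-2u$. On the rest of its support, which has measure at most $5u$, the bound is $C\min(u,u^H,T^H)$. So (S-1) gives $\mathbb E\|g\|_T^2\le C\log T$. On the same event, $\sup X\le\sup|W|+1+2\int|g|=O_P(T^H)$. Letting $s_0\to\infty$ completes the proof. ∎

**Lemma S-5.** *Suppose $\rho\to0$ and, for each fixed integer $j\ge1$, the total variation distance between the laws of the data under $\beta$ and $\beta+3j\rho$ tends to zero uniformly in $\beta\in[1,2]$. Then $\int_1^2\mathbb P_\beta(|\tilde\beta-\beta|\le\rho)\,d\beta\to0$, uniformly over estimators.*

**Proof.** Call the integrand $p(\beta)$. The events $\{|\tilde\beta-\beta-3j\rho|\le\rho\}$, $0\le j<q$, are disjoint. Hence $\sum_{j<q}p(\beta+3j\rho)\le1+o(1)$. Integration gives $\int_1^2p\le1/q+o(1)$, and $q$ is arbitrary. ∎

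## S-3 Proof of Theorem 1

We first show that, for every $A$,
$$\mathbb P_0(I_T\le\log^AT)\le T^{H-1+o(1)}.\tag{S-5}$$
Choose $x_1$ and $\eta>0$ such that $B$ has constant sign and $|B|\ge c$ on $[x_1-2\eta,x_1+2\eta]$. The shift $(x_1-x_0)(t\wedge1)$ has Cameron–Martin norm bounded in $T$. By Hölder's inequality, with exponent arbitrarily close to one, it suffices to prove (S-5) for the shifted path. This path equals $x_1+W_t$ for $t\ge1$.

Let $k=\lfloor T\rfloor-1$. Call an integer $i$ *isolated* if fewer than $q$ of the indices $j\in\{i+1,\dots,i+k\}$ satisfy $|W_j-W_i|\le\eta$. An interval of length $\eta$ contains $W_i$ for at most $q$ isolated $i\in\{1,\dots,k\}$, since among any $q+1$ such indices the first would not be isolated. The range of $W$ on $[0,k]$ has expected length $Ck^H$. By stationarity of the increments,
$$\mathbb P(0\text{ is isolated})\le Cq\,T^{H-1}.$$

Put $w=(\log T)^{-1/H}$. Outside an event of probability $CTe^{-c\log^2T}$, the oscillation of $W$ on every $[j,j+w]$, $j\le k$, is at most $\eta$. If in addition $0$ is not isolated, the path stays in $[x_1-2\eta,x_1+2\eta]$ on $q$ of these intervals.

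For any deterministic union of $q$ such intervals, with indicator $\phi$, the covariance of the increments gives $\operatorname{Var}\int\phi\,dW\le Cw^{2H}q^{\max(1,2H)}$. The deterministic inequality $(\int\phi g)^2\le\|g\|_T^2\operatorname{Var}\int\phi\,dW$ then yields
$$I_T\ge c\,w^{2-2H}q^{\min(1,2-2H)}.$$
Taking $q$ to be a large power of $\log T$ proves (S-5).

Now let $\beta\ne0$ and $0<\epsilon<2-2H$. Put $v=\beta^{-2}(2-2H-\epsilon)\log T$ and $\lambda=(\epsilon/4)\log T$. By (2.2) and the exponential martingale inequality,
$$\begin{aligned}\mathbb P_\beta(I_T\le v)&\le\mathbb P_\beta(\beta M_T>\lambda,\ I_T\le v)+e^{\lambda+\beta^2v/2}\,\mathbb P_0(I_T\le v)\\&\le e^{-\lambda^2/(2\beta^2v)}+T^{-\epsilon/4+o(1)}.\end{aligned}$$
Both this bound and (S-5) are summable along $T=2^j$. The Borel–Cantelli lemma and monotonicity of $I_T$ give the assertions on $I_T$. Those on $\hat\beta_T$ follow from the strong law for martingales and (F3). ∎

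## S-4 Proof of Theorem 2

Lemma S-4 with $Y=0$ gives $I_T=O_P(\log T)$. The solution with parameter $\beta$ also solves the equation with parameter $\beta+r$ and noise $W-r\int_0^\cdot B(X)$. By (F2), the total variation distance between the two laws tends to zero if $r\sqrt{\log T}\to0$. Apply Lemma S-5. ∎

## S-5 Proof of Theorem 3

Additional observations can only help. We may therefore increase $n$ and add the regular grid of $n$ cells to the design. So we assume that $\mathcal D$ contains $0$ and $T$, has at most $2n+1$ points, and has gaps at most $\Delta=T/n$, where
$$\log T\ll T\Delta\le\log^2T .$$
Define
$$J=\Big(\frac{T\Delta}{\log T}\Big)^{1/4}\to\infty,\qquad\tau=\frac\Delta{J^3},\qquad\ell=J\tau,\qquad\rho=\frac{J^{H/4}}{\sqrt{T\tau}} .$$
Note that $T\tau=J\log T$. Let
$$F(x)=F_T(x)=\tau^H\psi_T(x)\sin(x/\tau^H).$$
Here $0\le\psi_T\le1$ is smooth, equals one on $[T^{H/4}+1,T]$, vanishes outside $[T^{H/4},T+1]$, and has derivatives bounded uniformly in $T$.

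In Steps 1–3 we fix $B\in\mathcal C$ and prove (5.1) and (5.2), as $T\to\infty$, for the drift $B+F_T$. All estimates are uniform in $\beta\in[1,2]$ and in $\mathcal D$.

**Step 1: the ripple does not prevent escape.** Put $Y=\beta\int_0^\cdot F(X)$. It is Lipschitz with constant $2\tau^H$. Lemma S-2(b) and the Rademacher–Menshov inequality give
$$\mathbb E\max_{j\le T,\ j\in\mathbb N}Y_j^2\le C\,T\tau^{1+2H}(1+T\tau)\log^2T\to0 .$$
Thus Lemma S-4 applies. We obtain $\|B(X)\|_T^2=O_P(\log T)$. With probability tending to one, $X\le T$ on $[0,T]$ and $\psi_T(X)=1$ on $[T/2,T]$.

**Step 2: the continuous record.** For a continuous path $w$ on $[0,4]$, let
$$\Upsilon(w)=\min_{\theta}\int_1^2\big|D_u[\sin(\theta+w)](0)\big|^2du .$$
If $\Upsilon(w)=0$, differentiation in $u$ gives $\sin(\theta+w_1)=\sin(\theta+w_2)=\sin(\theta+w_4)$ for some $\theta$. Then two of $w_1,w_2,w_4$ are congruent modulo $2\pi$. Therefore $\Upsilon(W)>0$ almost surely.

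Put $W^t_s=\tau^{-H}(W_{t+\tau s}-W_t)$. For $s\le4$ we have $\tau^{-H}(X_{t+\tau s}-X_t)=W_s^t+O(\tau^{1-H})$. Restrict (S-1) to $u\in[\tau,2\tau]$. On the event in Step 1, this gives
$$\|F(X)\|_T^2\ge c\,\tau\int_{T/2}^{T-4\tau}\{\Upsilon(W^t)-C\tau^{2-2H}\}\,dt .$$
By scaling and the ergodic theorem, the right side exceeds $cT\tau$ with probability tending to one. Since $T\tau\gg\log T$, the same holds for $I_T=\|B(X)+F(X)\|_T^2$. As $\rho\sqrt{T\tau}\to\infty$, (F3) gives (5.1).

**Step 3: discrete data.** Let $r=3j\rho$ with $j$ fixed. By Lemma S-5, it suffices to show that the drifts $\beta(B+F)$ and $(\beta+r)(B+F)$ give asymptotically the same law on $\mathcal D$. We pass through the intermediate drift
$$b=\beta(B+F)+rB.$$
Since $r^2\log T\to0$, Step 1 and (F2) show that replacing $\beta(B+F)$ by $b$ changes the law of the whole path by $o(1)$ in total variation.

It remains to compare $b$ with $b+rF$. Let $X$ now have drift $b+rF$. We construct a path that agrees with $X$ on $\mathcal D$ and solves the equation with drift $b$ and a slightly altered noise.

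Choose a smooth function $0\le\chi\le1$ that vanishes within distance $\ell$ of $\mathcal D$, equals one at distance at least $3\ell$, and satisfies $|\chi'|\le C/\ell$ and $|\chi''|\le C/\ell^2$. Let $\Phi_t$ be the integral of $F(X)$ from the last design point before $t$ up to $t$. Set
$$\tilde X=X-r\chi\Phi .$$
Then $\tilde X=X$ on $\mathcal D$, and $d\tilde X=b(\tilde X)\,dt+(r\gamma+e)\,dt+dW$, where
$$\gamma=F(X)-(\chi\Phi)'=(1-\chi)F(X)-\chi'\Phi,\qquad e=b(X)-b(\tilde X).$$
Both are adapted. By (F2), we need only prove $\mathbb E\|r\gamma+e\|_T^2\to0$.

We have $|e|\le C\Delta^{1+H}$ and $|(\chi\Phi)'|\le C\tau^HJ^2\to0$. Lemma S-1 therefore gives $\mathbb E\|e\|_T^2\to0$.

For $\gamma$ we use (S-1) and two observations. First, $\|\Phi_t\|_{L^2}^2\le C\tau^{1+2H}\Delta$ by Lemma S-2(b). Second, $\gamma$ is supported within $3\ell$ of $\mathcal D$, so $D_u\gamma$ is supported on a deterministic set of measure at most $Cn(u+\ell)$.

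*The range $u\le\ell$.* The second formula for $\gamma$ gives, for $s,s+u\in[0,T]$,
$$\|\gamma_{s+u}-\gamma_s\|_{L^2}^2\le C(u^{2H}+u^2\ell^{-4}\tau^{1+2H}\Delta).$$
Here we used $\tau^Hu/\ell\le u^H$. The jumps at $0$ and $T$ contribute $o(1)$, since $\sup|\gamma|\to0$. The total contribution is at most
$$C(n\ell^2+n\tau^{1+2H}\Delta\ell^{-2H})+o(1)=CT\tau(J^{-1}+J^{-2H})+o(1).$$

*The range $\ell\le u\le\Delta$.* The first formula for $\gamma$ gives $\|D_u\gamma(t)\|_{L^2}^2\le C\tau^{1+2H}\Delta$. The contribution is at most
$$Cn\tau^{1+2H}\Delta\int_\ell^\infty u^{-1-2H}du\le CT\tau J^{-2H}.$$

*The range $u\ge\Delta$.* With $\bar u=u\wedge T$, the same formula gives $\|D_u\gamma(t)\|_{L^2}^2\le C\tau^{1+2H}\bar u(1+\bar u\tau)$, on a set of measure $T+2u$. Splitting at $u=1/\tau$, the contribution is at most
$$CT\tau(\tau/\Delta)^{2H}+CT\tau(1+T\tau)\tau^{4H}\le CT\tau J^{-2H}+o(1).$$

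Altogether,
$$r^2\,\mathbb E\|\gamma\|_T^2\le CJ^{H/2}(J^{-1}+J^{-2H})+o(1)\to0 .$$
This proves (5.2) for $B+F_T$.

**Step 4: one drift for all the horizons.** Start from $B_0$. Given $B_{k-1}\in\mathcal C$, put $B_k=B_{k-1}+F_{T_k}$. Choose $T_k$ in the prescribed set so large that:

- $T_k^{H/4}>T_{k-1}+2$, where $T_0=1$;
- for the drift $B_k$, the quantities in (5.1) and (5.2) are within $1/k$ of their limits;
- for the drift $B_k$, $\mathbb P_\beta(\sup_{[0,T_k]}X>T_k)\le1/k$ for all $\beta\in[1,2]$.

The ripples have disjoint supports and uniformly bounded values and first derivatives. So $B=\lim B_k$ is smooth and satisfies (A).

It equals $B_k$ on $(-\infty,T_k+1]$. Outside an event of probability $1/k$, the solutions for $B$ and $B_k$ therefore coincide on $[0,T_k]$, and so do their MLEs. This transfers (5.1) and (5.2) to $B$. ∎

## S-6 Proof of Theorem 4

Write $I=I_T$, $\Lambda=1+T\Delta$, $g=B(X)$, $f=f(y)$, $f'=f'(y)$, and
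$$v=Q\bar g,\qquad\xi=y-\beta f.$$
We have $\Lambda=o(\log T)$, so Theorem 1 gives
$$\Lambda=o_P(I).\tag{S-6}$$
Also $N\delta^2=T\delta=T^2/N\to0$.

For step functions on the fine grid, $|k|=\|\Pi_\delta k\|_T$ and $|Pk|=\|\Pi_\Delta k\|_T$. In particular $|v|\le\|\Pi_\Delta^\perp\bar g\|_T$. Lemma S-3, together with Lemma S-1 applied to $(B-B_\delta)(X)$, gives
$$\mathbb E\|g-\bar g\|_T^2+\mathbb E\|\Pi_\Delta^\perp\bar g\|_T^2\le C\Lambda,\qquad\mathbb E\|g-f\|_T^2\to0.\tag{S-7}$$
Hence $|\bar g|^2$, $|f|^2$ and $(P\bar g,f)$ are all $I(1+o_P(1))$.

Let $\mathbb P^f$ be the law of the fine Euler scheme $dX=\beta f\,dt+dW$. By (F2) and (S-7), its total variation distance from $\mathbb P_\beta$ tends to zero. Statements in probability about the path may thus be proved under either law. Under $\mathbb P^f$, the vector $\xi$ is standard Gaussian for $(\cdot,\cdot)$. The map $y\mapsto\xi$ is triangular with unit Jacobian, so $y$ has density proportional to $e^{-U}$, where $U(y)=\frac12|y-\beta f(y)|^2$.

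**Step 1: deterministic estimates.** For $k\in\mathbb R^N$ let $k(\lambda)=\sum_jk_je^{ij\lambda}$, so that $k^\top\Gamma_Nk=\int|k(\lambda)|^2s_H(\lambda)d\lambda$. Since $1/s_H$ is integrable, the Cauchy–Schwarz inequality gives $k_j^2\le Ck^\top\Gamma_Nk$. Since $|k(\lambda)|^2\le N\|k\|_{\ell^2}^2$, at least half of $\int|k(\lambda)|^2d\lambda$ comes from $|\lambda|>1/N$. These two facts give
$$(\Gamma_N^{-1})_{jj}\le C,\qquad\|\Gamma_N^{-1}\|\le CN^{(1-2H)_+}.\tag{S-8}$$
Put $[k]=\delta^{1-H}\|\Gamma_N^{-1}k\|_{\ell^\infty}$. Then
$$[k]\le C|k|,\qquad|(l,k)|\le\delta^{1-H}\|l\|_{\ell^1}[k],$$
and $\mathbb E[k]^2\le C\log N$ if $k$ is standard Gaussian.

For $k\in\mathcal N$, Lemma S-3(b), applied to the primitive of $\Pi_\delta k$, gives
$$\|Sk\|_{\ell^2}^2\le Cm\Delta^{2H}|k|^2\le Cm^3\delta^{2H}|k|^2.\tag{S-9}$$
Now use $|B_\delta'|\le C$, $|B_\delta''|\le C/\delta$ and $\delta\le N^{-1/2}$. With $\varepsilon=N^{-H/4}$, we obtain, for $k,l\in\mathcal N$ and all $w,q\in\mathbb R^N$,
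$$|f'(w)k|\le C\varepsilon|k|,\qquad|(f''(w)(k,l),q)|\le C\varepsilon|k|\,|l|\,[q].\tag{S-10}$$
Consequently the gradient of $G$ along $\mathcal N$ satisfies
$$|\nabla G(w)|\le C\varepsilon\big(|\bar g|+|v|+|v|\,[w]\big).\tag{S-11}$$

**Step 2: imputation.** Under the coarse Euler scheme $dX=\beta\bar g\,dt+dW$, the vector $y$ has density proportional to $\exp(-\frac12|y-\beta\bar g|^2)$. Given the data, $Qy-\beta v$ is then standard Gaussian on $\mathcal N$. By (F2) and (S-7), the relative entropy of $\mathbb P_\beta$ with respect to this scheme is at most $C\Lambda$.

Apply the chain rule for relative entropy, and then (F5) conditionally on the data. This realizes $z$ together with $X\sim\mathbb P_\beta$ so that $z$ is independent of the data and
$$\mathbb E|y-y^*|^2\le C\Lambda .$$
The denominator $\bar G=\mathbb E[G(y^*)\mid\text{data}]$ does not depend on this choice of coupling.

Let $\eta$ be the vector of difference quotients of $W$ on the fine grid, and put
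$$Z=1+[\eta]+|y-y^*|+\|g-\bar g\|_T+|f-\bar g|+N^{-1/2}(|\eta|+|z|).$$
Then $\mathbb EZ^2\le C\log N$, and
$$[y]\le C(|\bar g|+Z),\qquad|y|\le C(|\bar g|+\sqrt NZ).$$
By (S-11), whenever $|w-y|\le CZ\log N$,
$$|\nabla G(w)|\le C\varepsilon(1+|v|)(|\bar g|+Z)\log N.\tag{S-12}$$
Apply this along the segment from $y$ to $y^*$ to bound $G(y)-G(y^*)$. Apply it in the Gaussian Poincaré inequality, conditionally on the data, to bound $G(y^*)-\bar G$. The factors $|v|$ and $|\bar g|$ are functions of the data, and $\varepsilon$ beats every power of $\log N$. Therefore
$$\bar G=G(y)+o_P(\sqrt I).\tag{S-13}$$

**Step 3: known $H$.** Let $\zeta=\partial_vU=(v-\beta f'v,\xi)$. Direct expansion gives
$$(P\bar g,y)-\beta G(y)=(\bar g,\xi)-\zeta+\beta^2(f'v,f).\tag{S-14}$$
The last term is $o_P(\sqrt I)$ by (S-10).

Under $\mathbb P^f$, condition on the data, which fixes $v\in\mathcal N$, and integrate by parts in the direction $v$. This gives
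$$\mathbb E[\zeta^2\mid\text{data}]=\mathbb E\big[\,|v-\beta f'v|^2-\beta(f''(y)(v,v),\xi)\ \big|\ \text{data}\big]=O_P(|v|^2),$$
again by (S-10). Hence $\zeta=O_P(\sqrt\Lambda)$.

Next let $M^f(\bar g)$ be the stochastic integral formed from the Euler noise $X-x_0-\beta\int_0^\cdot f$. By causality,
$$M^f(\bar g)=\sum_iB(X_{t_i})\,M^f(1_{(t_i,t_{i+1}]}).$$
Under $\mathbb P^f$ the coefficients are functions of $\xi$. So, given $\xi$, the variable $M^f(\bar g)-(\bar g,\xi)$ is centred Gaussian with variance
$$\|\Pi_\delta^\perp\bar g\|_T^2\le\|\Pi_\Delta^\perp\bar g\|_T^2=O_P(\Lambda).$$
Under $\mathbb P_\beta$,
$$M^f(\bar g)=M_T+M_T(\bar g-g)+\beta\langle\bar g,g-f\rangle_T=M_T+o_P(\sqrt I),$$
by Itô's isometry, (S-6) and (S-7). Combining these estimates with (S-13) and (S-14),
$$(P\bar g,y)-\beta\bar G=M_T+o_P(\sqrt I).\tag{S-15}$$

We also need $(f'v,y)=o_P(I)$. If $\beta\ne0$, use $\beta(f'v,\xi)=(v,\xi)-\zeta$ and
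$$(v,\xi)=(v,y-y^*)+(v,z)-\beta(v,f-\bar g)-\beta|v|^2=O_P(\Lambda),$$
together with $(f'v,f)=o_P(\sqrt I)$. If $\beta=0$, then $y$ is standard Gaussian, and (S-8) and (S-9) give
$$|(f'v,y)|\le C\|Sv\|_{\ell^2}\,\delta^{2-2H}\|\Gamma_N^{-1}y\|_{\ell^2}=O_P(m^{3/2}|v|\,\delta\sqrt N).$$
This is $O_P(\log^2T)$, hence $o_P(I)$ by Theorem 1. In both cases,
$$\bar G=I(1+o_P(1)).\tag{S-16}$$
Equations (S-15) and (S-16) give the stated expansion for $\tilde\beta(H)$.

**Step 4: estimated $H$.** The normalized second differences of $W$ have summable correlations. The second differences of the drift integral have $L^2$ norm $O(\Delta^{1+H})$. So the right side of (6.2) equals
$$(4-4^H)\Delta^{2H}\{1+O_P(n^{-1/2}+\Delta)\}.$$
The logarithm of the left side has slope at most $-2\log(1/\Delta)\le-c\log n$ in $\hat H$. Hence
$$\hat H-H=O_P\big(\sqrt{\Lambda/n}\,/\log n\big).$$
We may therefore work on the event $|\hat H-H|\le(n\log n)^{-1/2}$, which is determined by the data.

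Mark objects computed at $\hat H$ with hats. Multiply the hatted inner product by $\Delta^{2(\hat H-H)}$, keeping the law of $\hat z$ unchanged. This does not affect the ratio (6.1). We show that its numerator and denominator then change by $o_P(\sqrt I)$.

By (F6),
$$|k^\top\partial_H^j\Gamma_Nk|\le C(\log N)^j\,k^\top\Gamma_Nk\qquad(j=1,2),$$
locally uniformly in $H$. Indeed, frequencies $|\lambda|\le N^{-A}$ are negligible for large $A$, by (S-8) and $|k(\lambda)|^2\le N\|k\|_{\ell^2}^2$.

Put $\theta=\sqrt{\log n/n}$. The two inner products, the two projections onto $\mathcal N$, and the two covariance operators of $z$ thus differ by operators of norm $O(\theta)$. We can realize $\hat z$ so that $|\hat z-z|\le C\theta|z|$. Moreover $\theta\sqrt N\le C\log N$. Finally $\theta\sqrt I=o_P(1)$, because Lemma S-1 gives $I=O_P(T+T^{2-2H})$.

On the event $\theta|\bar g|\le1$, the vector $\hat y^*-y^*$ lies in $\mathcal N$ and has norm at most $C\theta(|y|+|z|)\le CZ\log N$. So (S-12) controls $G(\hat y^*)-G(y^*)$. Also, by (S-10),
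$$|\hat G(\hat y^*)-G(\hat y^*)|\le C\theta|\bar g|\big(|f(\hat y^*)|+\varepsilon|\hat y^*|\big)\le C|\bar g|\big(\theta|\bar g|+\varepsilon Z\log N\big).$$
Taking conditional expectations shows that the denominator changes by $o_P(\sqrt I)$.

The numerator is $\Delta^{2-2H}\mathbf b^\top\hat\Gamma_n^{-1}\bar y$, where $\mathbf b=(B(X_{t_i}))_{i<n}$ and $\bar y$ is the vector of observed difference quotients. Put $R=\Gamma_n^{-1/2}(\partial_H\Gamma_n)\Gamma_n^{-1/2}$. In operator norm,
$$\Gamma_n^{1/2}\hat\Gamma_n^{-1}\Gamma_n^{1/2}-1=-(\hat H-H)R+O(\theta^2)=O(\theta).$$
The vector $\Delta^{1-H}\Gamma_n^{-1/2}\bar y$ is a standard normal vector $\nu$ plus a vector of length at most $|\beta|\sqrt I$. So the numerator changes by at most
$$C|\bar g|\big(|\hat H-H|\,\|R\nu\|_{\ell^2}+\theta^2\|\nu\|_{\ell^2}+\theta\sqrt I\big).$$
By (F6), $\mathbb E\|R\nu\|_{\ell^2}^2=O(n)$, so this is $o_P(\sqrt I)$.

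Thus (S-15) and (S-16) remain true at $\hat H$, which proves the expansion. The remaining assertions follow from Theorem 1 and Slutsky's lemma. ∎
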